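# The Limits of Transfer in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) recovers a reward function $R$ from a policy $\pi$, often so that $R$ can be optimised under new dynamics. Skalse and Abate (2023) showed that this is unsound when the transition function is misspecified, provided that the demonstrator is insensitive to $S'$-redistribution. Risk-sensitive or deliberately helpful demonstrators need not satisfy this assumption. In this paper, we determine how much can be gained by dropping it. If there are more states than actions, then *every* piecewise smooth behavioural model, in a generic environment, has an open set of rewards whose demonstrations are consistent with *every* ordering of policies. With $S$ states, preventing this takes $S^2-O(S)$ real measurements of the reward, and $S^2$ suffice. If instead the environment is one of $k$ known candidates, then we construct a continuous behavioural model that secures a fraction $\Omega(1/k)$ of the range of returns in each of them, however large they are. We also prove a matching impossibility result: for generic candidates with many states and actions, the best possible fraction is $(1+o(1))/k$.

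## 1 Introduction

IRL explains the behaviour of an agent in terms of a reward function (Ng and Russell 2000). One reason to learn a reward, rather than copy the behaviour, is that the reward should remain meaningful when the environment changes, or turns out to differ from what the demonstrator believed.

Skalse and Abate (2023) give a negative result about this hope. If a behavioural model depends on $R$ only through its expected values under a transition function $\tau$, then it does not determine the optimal policies under any other transition function (their Lemma 3.5). It is therefore not robust to a misspecified $\tau$ (their Theorem 3.7), and cannot guarantee transfer (their Section 4.3). They note that this leaves an exception, namely models which respond to features of $R$ that are irrelevant to the policy ordering. They also suggest prospect theory as a subject for further work.

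This exception is large. A demonstrator who dislikes variance falls under it, and so does one who acts in order to teach. It is thus natural to suspect that the negative result is an artefact of assuming too much rationality.

In this paper, we optimise over the behavioural model itself, assuming only some form of continuity. We also let the learner know both the true behavioural model and the deployment environment. There turn out to be two regimes.

1. If the transition function is unrestricted, then the exception is worth nothing in the worst case. With more states than actions, the best guarantee obtainable from a demonstrated policy is exactly the guarantee obtainable with no data.
2. If there are $k$ candidate environments, then the exception can be worth a great deal. The standard models may secure only a fraction of the range of returns that vanishes with the size of the MDP. A suitable demonstrator secures a fraction of order $1/k$, and this is optimal.

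### 1.1 Related Work

The closest earlier results are those just described, together with Theorem 4.2 of Skalse et al. (2022), on which they rest. That theorem shows that $S'$-redistribution can set the expected reward freely wherever the dynamics have changed. Skalse and Abate (2024a; 2024b) extend the negative results to metrics on reward functions, still assuming invariance to $S'$-redistribution. Skalse and Abate (2024a) also show that continuous models are sensitive to perturbations of the observed policy, whereas we assume that the policy is observed exactly. Skalse and Abate (2025) study particular models with non-exponential discounting.

Demonstrators can be more informative if they teach (Hadfield-Menell et al. 2016) or are irrational (Chan, Critch, and Dragan 2021). The latter paper gives examples, with finitely many candidate rewards, where an irrational policy reveals the whole reward. We find the limits of this effect when all rewards are possible. Another line of work obtains transfer by observing regularised optimal experts in several environments (Cao, Cohen, and Szpruch 2021; Rolland et al. 2022; Schlaginhaufen and Kamgarpour 2024; Villin et al. 2026). There, the form of the behavioural model is fixed.

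Several of our techniques are borrowed. Optimising over continuous encodings of a given dimension is the idea behind nonlinear widths (DeVore, Howard, and Micchelli 1989), where soft thresholding is a standard device (DeVore et al. 1993). Lemma 2.1 combines classical results of Hurewicz and Nöbeling, and Lemma 2.3 is an elementary version of Hurewicz's theorem on finite-to-one maps. Our use of Tverberg's theorem follows the constraint method of Blagojević, Frick, and Ziegler (2014), and our construction uses the analytic centre of Sonnevend (1986).

### 1.2 Preliminaries

Fix a set $\mathcal S$ of $S\ge3$ states and a set $\mathcal A$ of $A\ge2$ actions, and let
$$N=SA,\qquad d=S(A-1).$$
Let $\mathcal R$ be the space of all rewards $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$, and let $\Pi$ be the set of stationary policies. An *environment* $\mathcal M=(\tau,\mu_0,\gamma)$ consists of a transition function, an initial distribution, and a discount $\gamma\in(0,1)$, such that every state is reachable.

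For a state-action pair $z$, we view $\tau(z)$ and $R(z)$ as vectors in $\mathbb R^S$. The *reward vector* $\vec R^\tau\in\mathbb R^N$ has entries $\tau(z)\cdot R(z)$. The *occupancy measure* $\eta^\pi\in\mathbb R^N$ records the expected discounted number of visits to each pair, so the return of $\pi$ is $\mathcal J_R(\pi)=\eta^\pi\cdot\vec R^\tau$. The set $\Omega$ of occupancy measures is the convex hull of those of the deterministic policies (Puterman 1994), and has dimension $d$ (Skalse and Abate 2023).

Potential shaping adds to the reward vector a term $\Gamma_\tau\Phi$, where $\Phi\in\mathbb R^S$ and
$$(\Gamma_\tau\Phi)[s,a]=\gamma\,\tau(s,a)\cdot\Phi-\Phi(s).$$
By telescoping,
$$\eta^\pi\cdot\Gamma_\tau\Phi=-\mu_0\cdot\Phi\quad\text{for all }\pi.\tag{1}$$

We use the following notions from Skalse and Abate (2023). Two rewards are $\mathrm{OPT}^{\mathcal M}$-equivalent if they have the same optimal policies in $\mathcal M$, and $\mathrm{ORD}^{\mathcal M}$-equivalent if they order all policies in the same way. By their Theorem 2.6, the latter holds exactly when
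$$\vec R_2^\tau=c\vec R_1^\tau+\Gamma_\tau\Phi\quad\text{for some }c>0\text{ and some }\Phi.\tag{2}$$
A function $f$ on $\mathcal R$ is *$P$-admissible* if $f(R)$ determines the $P$-class of $R$. It is *$P$-robust to misspecification with $g$* if, in addition, $f\ne g$, $\mathrm{Im}(g)\subseteq\mathrm{Im}(f)$, and $f(R_1)=g(R_2)$ implies $R_1\equiv_PR_2$.

## 2 Theoretical Framework

Admissibility either holds or fails. In this section, we introduce two ways to describe how badly it fails, and collect the tools for our analysis.

### 2.1 Definitions and Framework

1. A *reward object of dimension $n$* is a function $f:\mathcal R\to\mathbb R^n$, where $n\ge1$. An *observation* is an element of $\mathrm{Im}(f)$.
2. We call $f$ *piecewise continuous* if it is continuous on a dense open subset of $\mathcal R$, and *piecewise smooth* if it is $C^1$ on such a subset.
3. An observation $y$ is *uninformative* in $\mathcal M$ if $f^{-1}(y)$ meets every $\mathrm{ORD}^{\mathcal M}$-class.
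4. The *normalised return* in $\mathcal M$ is
$$\bar{\mathcal J}_R(\pi)=\frac{\mathcal J_R(\pi)-\min\mathcal J_R}{\max\mathcal J_R-\min\mathcal J_R},$$
with $\bar{\mathcal J}_R=1$ if $\mathcal J_R$ is constant.
5. The *transfer score* of $f$ on a set $\mathcal E$ of environments is
$$T(f,\mathcal E)=\inf_{\mathcal M\in\mathcal E}\ \inf_{y\in\mathrm{Im}(f)}\ \sup_{\pi\in\Pi}\ \inf_{R\in f^{-1}(y)}\bar{\mathcal J}_R(\pi).$$

Let us explain these definitions. A policy is described by $d$ numbers, so a *behavioural model* $f:\mathcal R\to\Pi$ has dimension $d$, and a list of $m$ demonstrated policies has dimension $md$. Conversely, a softmax with one reference action per state embeds $\mathbb R^d$ smoothly in $\Pi$. Every reward object of dimension at most $d$ can therefore be expressed as a behavioural model. The environment in which the demonstrator plans is part of $f$, and stays fixed as $\mathcal M$ varies.

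Piecewise smoothness is a weak requirement. It holds for every function that is first-order definable from real constants, arithmetic, inequalities, and $\exp$ (Wilkie 1996; van den Dries 1998). This covers Boltzmann rationality, causal entropy maximisation, and optimality with uniform tie-breaking. It also covers variants of these models with the usual prospect-theoretic distortions.

An uninformative observation does not rule out a single policy ordering. The transfer score is the best guarantee available to a learner who knows $f$, sees $f(R)$ exactly, is told $\mathcal M$, and then chooses a policy. Since $\Omega$ is convex, randomising this choice does not help. An upper bound on $T$ thus applies to every learning algorithm and every inductive bias. If $f$ is $\mathrm{OPT}^{\mathcal M}$-admissible for all $\mathcal M\in\mathcal E$, then $T(f,\mathcal E)=1$.

### 2.2 Fundamental Lemmas

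We need three facts about the fibres of continuous maps. The first two say that some fibre must be large, and the third says that fibres can be kept small on a low-dimensional set. All proofs are in the appendix. We write $p_I$ for the projection onto a set $I$ of coordinates.

**Lemma 2.1.** *Let $C\subset\mathbb R^D$ be a closed $D$-dimensional cube, and let $f:C\to\mathbb R^n$ be continuous, with $n<D$. Then $p_I(f^{-1}(y))$ has non-empty interior for some $y$ and some set $I$ of $D-n$ coordinates.*

The next lemma is due to Sarkaria and Volovikov. We quote it from Blagojević, Frick, and Ziegler (2014, Theorem 7.1).

**Lemma 2.2.** *Let $\Delta$ be the probability simplex in $\mathbb R^m$, and let $F:\Delta\to\mathbb R^q$ be continuous, with $q\ge1$. Suppose $p$ is prime, $1\le t<p$, and $mt>(p-1)(q+1)$. Then there are $x^1,\dots,x^p\in\Delta$ with the same image under $F$, such that each coordinate is non-zero in at most $t$ of them.*

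**Lemma 2.3.** *Let $X\subseteq\mathbb R^m$ be a finite union of $e$-dimensional subspaces, and let $L\ge1$ be an integer with $(L+1)e<Ln$. Then there is a polynomial map $P:\mathbb R^m\to\mathbb R^n$ whose fibres each contain at most $L$ points of $X$.*

### 2.3 Lock Environments

Our extremal examples are combination locks. Identify $\mathcal S$ with $\mathbb Z/S\mathbb Z$, and fix an action $a_0$ and a discount. For $i$ coprime to $S$, the *lock* $\mathcal L_i$ starts in state $i$. The action $a_0$ leads from $s$ to $s+i$, and all other actions lead to $i$. A *reset pair* is a state-action pair that leads to $i$. There are $d+1$ of these, including $(0,a_0)$.

**Lemma 2.4.** *In a lock, $\Omega$ is a simplex with one vertex $\eta_v$ for each reset pair $v$. The barycentric coordinates of $\eta\in\Omega$ are $\alpha_v=\eta[v]/c_v$, where $c_v=\eta_v[v]>0$.*

## 3 Transfer to Arbitrary Environments

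We first consider the case where nothing is known in advance about the transition function.

### 3.1 Uninformative Demonstrations

**Theorem 3.1.** *Fix $\mu_0$ and $\gamma$, and let $f$ have dimension $n<(S+1)(S-2)$.*

1. *If $f$ is piecewise continuous, then for a dense set of $\tau$, some observation is uninformative in $(\tau,\mu_0,\gamma)$.*
2. *If $f$ is piecewise smooth, then for every $\tau$ in a dense open set, there is a non-empty open set of rewards $R$ for which $f(R)$ is uninformative in $(\tau,\mu_0,\gamma)$.*

The bound on $n$ holds for one policy whenever $A<S$, and for $m$ policies whenever $m(A-1)\le S-2$. With two actions, it therefore covers $S-2$ complete policies, even if they come from different environments and different kinds of demonstrator.

We obtain a counterpart to the result of Skalse and Abate on misspecified transition functions, with no invariance assumption.

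**Corollary 3.2.** *Let $A<S$, fix $\mu_0$ and $\gamma$, and let $f$ be a piecewise smooth behavioural model. For a dense open set of $\tau$, with $\mathcal M=(\tau,\mu_0,\gamma)$, the model $f$ is not $\mathrm{OPT}^{\mathcal M}$-robust to any misspecification, and no model is $\mathrm{OPT}^{\mathcal M}$-robust to misspecification with $f$.*

Some $\tau$ must be excluded, since the Boltzmann-rational model is robust to some misspecification in its own environment. The dimension bound in Theorem 3.1 is also nearly exact.

**Theorem 3.3.** *There is a linear reward object of dimension $S^2$ that has no uninformative observation in any environment.*

The least dimension at which a piecewise continuous object can avoid uninformative observations thus lies between $S^2-S-2$ and $S^2$. In particular, a single policy cannot avoid them if $A<S$, but can if $A>S$.

### 3.2 The Value of Many Demonstrations

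Ruling out one ordering is a modest achievement. Our next result shows that useful transfer requires much more.

**Theorem 3.4.** *Let $\mathcal E$ be the set of all environments with a given discount. Let $f$ be piecewise continuous of dimension $n$, and suppose $b=\lfloor n/(S-2)\rfloor$ is at most $d$. Then*
$$\frac1{d+1}\le T(f,\mathcal E)\le\frac1{d+1-b}.$$
*If $b\le S$, then $T(f,\mathcal E)=1/(d+1)$.*

Taking $f$ constant shows that $1/(d+1)$ is the score of a learner with no data. For any number of actions, observing up to $(S-2)/2$ policies does not even double this score. On the other hand, $2S$ policies can encode the entire reward, since $2Sd\ge SN$. The score therefore goes from almost its minimum to $1$ within a constant factor in the number of demonstrations.

## 4 Transfer to Finitely Many Environments

We now suppose that the demonstrator may be tailored to $k$ candidate environments. These may differ in $\tau$, $\mu_0$, and $\gamma$. Here we require $f$ to be continuous everywhere, since otherwise a single number could simply name $k$ optimal policies. Let $T_n(\mathcal E)$ be the supremum of $T(f,\mathcal E)$ over all continuous $f$ of dimension $n$.

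### 4.1 A Construction

**Theorem 4.1.** *Let $\mathcal E$ be any set of $k$ environments, let $n\le kN$, and let $\kappa=kN/n$. Then there is a continuous $f$ of dimension $n$ with*
$$T(f,\mathcal E)\ge\frac1{(1+\sqrt\kappa)^2}.$$

For one policy, $\kappa=kA/(A-1)\le2k$. For example, given any two discounts or any two transition functions, some continuous behavioural model secures $1/9$ of the range of returns under both. This constant does not depend on $S$, $A$, or the horizon.

The idea is to write the return, measured from its minimum, as a sum of $N$ non-negative terms. If the terms are spread out, then one fixed policy, the analytic centre of $\Omega$, already does well. Otherwise a few terms dominate, and the demonstrator has room to report them. To obtain the right leading constant, the report only narrows these terms down to a short list, over which the learner hedges.

### 4.2 Optimality of the Construction

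We call $k$ environments *independent* if $\tau_1(z),\dots,\tau_k(z)$ are linearly independent for every pair $z$. For $k\le S$, this holds for almost all choices of transition functions, including choices that are arbitrarily close to each other.

**Theorem 4.2.** *If $\mathcal E$ consists of $k$ independent environments and $\kappa=kN/n$, then*
$$T_n(\mathcal E)\le\frac1\kappa+\frac1A.$$

For a single policy, this says that every continuous demonstrator and every learner incur a worst-case normalised regret of at least $(1-1/k)(1-1/A)$. Together with Theorem 4.1, it gives
$$T_d(\mathcal E)=\frac{1+o(1)}k\qquad\text{as }k\to\infty\text{ and }k/A\to0,$$
uniformly over all independent families. For locks, the same law holds with as few as two actions.

**Theorem 4.3.** *Let $S$ be prime, $k<S$, and $\mathcal E=\{\mathcal L_1,\dots,\mathcal L_k\}$. If $\kappa=k(d+1)/n\ge1$, then*
$$\frac1{(1+\sqrt\kappa)^2}\le T_n(\mathcal E)\le\frac1\kappa+\frac1{d+1}.$$
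*If $k\ge2$, then every $f$ that is invariant to $S'$-redistribution in $\mathcal L_1$ has $T(f,\mathcal E)=1/(d+1)$.*

Thus $T_d(\mathcal E)=\Theta(1/k)$ for all $k<S$, and $T_d(\mathcal E)=(1+o(1))/k$ as $k\to\infty$ and $k/d\to0$. On these families, abandoning the invariance assumption improves the score by a factor of order $d/k$, and no continuous behavioural model improves it by a larger order.

## 5 Discussion

### 5.1 Conclusions and Implications

The sensitivity of IRL to the transition function has so far been derived from a symmetry of the standard models. Our results show that it persists without that symmetry. A more realistic model of human behaviour may have many benefits, but if it is piecewise smooth and $A<S$, then it cannot restore worst-case transfer from one policy to generic dynamics.

What does help is a short list of the possible environments. A demonstrator can then divide the capacity of its policy among them, and each receives a share of roughly $1/k$.

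### 5.2 Limitations and Further Work

Like $\mathrm{OPT}^{\mathcal M}$ and $\mathrm{ORD}^{\mathcal M}$, our criteria are worst-case and ignore scale. The rewards found in Section 3 may have a range of returns that is small compared with their size, and we do not bound their probability under a prior. Our impossibility results also use rewards that depend on the next state, and do not address state-action rewards or a change of discount alone.

The demonstrators in Theorem 4.1 mark what is possible, and are not proposed as models of people. We have not studied how many trajectories are needed to decode them. Finally, we leave open the single-policy case $A=S$ in Section 3.1, and the optimal score for $k>S$ environments.

## A Proofs

### A.1 Fundamental Lemmas

**Proof of Lemma 2.1.** We use two facts about topological dimension (Hurewicz and Wallman 1941). First, a continuous map from a compact metric space of dimension $D$ to $\mathbb R^n$ has a fibre of dimension at least $D-n$. Second, the set of points of $\mathbb R^D$ with at most $j-1$ rational coordinates has dimension at most $j-1$.

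Let $j=D-n$, and let $X$ be a fibre of dimension at least $j$. Suppose that $p_I(X)$ has empty interior whenever $|I|=j$. These sets are compact, and hence nowhere dense. For each such $I$ and each $q\in\mathbb Q^I$, the set of $w\in\mathbb R^D$ with $q\in p_I(X+w)$ is then closed and nowhere dense. By Baire's theorem, some $w$ lies outside all of these countably many sets. Every point of $X+w$ has at most $j-1$ rational coordinates, which contradicts $\dim X\ge j$. ∎

**Proof of Lemma 2.3.** Let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^n$ of degree at most $L$. Such maps take arbitrary values at any $L+1$ distinct points, because a product of $L$ affine functions can vanish at all of the points but one. Hence, for distinct $x_0,\dots,x_L$, the condition $P(x_0)=\dots=P(x_L)$ defines a subspace of $\mathcal P$ of codimension $Ln$.

Consider all tuples $(P,x_0,\dots,x_L)$ that satisfy this condition with distinct $x_l\in X$. They form a semi-algebraic set of dimension at most
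$$(L+1)e+\dim\mathcal P-Ln<\dim\mathcal P.$$
Projections do not increase semi-algebraic dimension (van den Dries 1998, Chapter 4), so some $P$ occurs in no such tuple. ∎

**Proof of Lemma 2.4.** A deterministic policy visits $i,2i,\dots$ until it first plays a reset pair $v$, which happens at the latest in state $0$. It then repeats this cycle. Its occupancy measure $\eta_v$ depends only on $v$, is positive at $v$, and vanishes at all other reset pairs. Every reset pair arises in this way, and $\Omega$ is the convex hull of the $\eta_v$. If $\eta=\sum_v\alpha_v\eta_v$, then $\eta[v]=\alpha_vc_v$. ∎

### A.2 Transfer to Arbitrary Environments

Throughout, $b=\lfloor n/(S-2)\rfloor\le d$, which implies $n<N(S-1)$. For a set $B$ of state-action pairs, let $Y_B$ be the space of vectors in $\mathbb R^N$ that vanish on $B$.

We call $\tau$ *regular* if each $\tau(z)$ has full support and any $S$ rows of the $N\times S$ matrix $\Gamma_\tau$ are linearly independent. For regular $\tau$,
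$$Y_B+\mathrm{Im}(\Gamma_\tau)=\mathbb R^N\quad\text{whenever }|B|\le S.\tag{3}$$

**Lemma A.1.** *The regular transition functions form a dense open set. If $U$ is a non-empty open set of regular transition functions and $G\subseteq\mathcal R$ is dense, then $\vec R_0^{\tau_0}=0$ for some $\tau_0\in U$ and $R_0\in G$.*

**Proof.** As $\tau$ ranges over transition functions with full support, the rows of $\Gamma_\tau$ range independently over relatively open subsets of the hyperplane with coordinate sum $\gamma-1$. This hyperplane misses the origin, so each of these subsets spans $\mathbb R^S$. Each $S\times S$ minor is therefore a polynomial in $\tau$ that does not vanish identically. This proves the first claim.

Take $\tau_1\in U$, and take $R_1$ such that $\vec R_1^{\tau_1}=0$ and each $R_1(z)$ is non-constant. Choose $w_z\in\mathbb R^S$ with coordinate sum zero and $w_z\cdot R_1(z)\neq0$. For $R_0\in G$ sufficiently close to $R_1$, the formula
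$$\tau_0(z)=\tau_1(z)-\frac{\tau_1(z)\cdot R_0(z)}{w_z\cdot R_0(z)}\,w_z$$
defines an element of $U$ with $\tau_0(z)\cdot R_0(z)=0$ for all $z$. ∎

Given such a $\tau_0$, let $Z=\{R:\vec R^{\tau_0}=0\}$. Fix a state $s_*$. The $N(S-1)$ functions
$$x_{z,s}(R)=R(z,s)-R(z,s_*),\qquad s\ne s_*,$$
form a system of linear coordinates on $Z$. The next lemma converts freedom in these coordinates into freedom in the reward vector of a nearby environment.

**Lemma A.2.** *Let $I$ contain all but $n$ of these coordinates, and let $x^0\in\mathbb R^I$. There are $\tau\in U$, a set $B$ with $|B|\le b$, and a linear surjection $\Lambda:\mathbb R^I\to Y_B$, such that $\Lambda x^0=0$ and*
$$\vec R^\tau=\Lambda\,p_I(R)\quad\text{for all }R\in Z.$$

**Proof.** Let $B$ be the set of pairs $z$ that have at most one coordinate $x_{z,s}$ in $I$. Each such pair has at least $S-2$ coordinates outside $I$, so $|B|\le b$.

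For $z\in B$, let $\tau(z)=\tau_0(z)$. Each $z\notin B$ has at least two coordinates in $I$. We can therefore choose coefficients $c_{z,s}$ for its coordinates in $I$, not all zero, with $\sum_sc_{z,s}x^0_{z,s}=0$. Let
$$\tau(z)=\tau_0(z)+\varepsilon\sum_sc_{z,s}(e_s-e_{s_*}),$$
where $e_s$ is a standard basis vector. Since $\tau_0$ has full support, $\tau\in U$ for small $\varepsilon>0$.

For $R\in Z$, the entry $\vec R^\tau[z]$ is $0$ if $z\in B$, and is $\varepsilon\sum_sc_{z,s}x_{z,s}(R)$ otherwise. This defines $\Lambda$, and $\Lambda x^0=0$. Its components outside $B$ are non-zero functionals of disjoint sets of coordinates, so it maps onto $Y_B$. ∎

**Lemma A.3.** *Let $f$ be piecewise continuous, and let $U$ be a non-empty open set of regular transition functions. There are $\tau\in U$, an observation $y$, and a set $B$ with $|B|\le b$, such that every sufficiently small vector in $Y_B$ equals $\vec R^\tau$ for some $R\in f^{-1}(y)$.*

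**Proof.** Let $G$ be a dense open set on which $f$ is continuous, and take $\tau_0,R_0$ from Lemma A.1. Choose a closed cube $C\subset Z\cap G$ around $R_0$, in the coordinates above. By Lemma 2.1, there are $y$ and a set $I$ omitting $n$ coordinates such that $p_I(f^{-1}(y)\cap C)$ contains an open ball. Apply Lemma A.2 to the centre $x^0$ of this ball. Then $\Lambda$ maps the ball onto a neighbourhood of $0$ in $Y_B$. ∎

**Proof of Theorem 3.1.** The hypothesis on $n$ says that $b\le S$. Let $U$ be any non-empty open set of regular transition functions.

For the first part, take $\tau,y,B$ from Lemma A.3, and let $R_1$ be any reward. By (3), there is a $\Phi$ with $\vec R_1^\tau+\Gamma_\tau\Phi\in Y_B$. A small positive multiple of this vector is the reward vector of some $R\in f^{-1}(y)$. By (2), $R$ is $\mathrm{ORD}$-equivalent to $R_1$. Hence $y$ is uninformative.

For the second part, we find a non-empty open subset of $U$ on which the conclusion holds. Where $f$ is $C^1$, the rank of $Df$ is bounded and lower semicontinuous. There is thus a dense open set $G$ on which $f$ is $C^1$ with locally constant rank. Take $\tau_0,R_0$ from Lemma A.1.

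The space $W=Z\cap\ker Df(R_0)$ has dimension at least $N(S-1)-n$. Hence $p_I(W)=\mathbb R^I$ for some $I$ omitting $n$ coordinates. Apply Lemma A.2 with $x^0=p_I(R_0)$. We obtain $\tau\in U$ with $\vec R_0^\tau=0$ and $\{\vec w^\tau:w\in W\}=Y_B$. By (3), the linear map
$$\ker Df(R')\times\mathbb R^S\to\mathbb R^N,\qquad(w,\Phi)\mapsto\vec w^{\tau'}+\Gamma_{\tau'}\Phi\tag{4}$$
is surjective when $(R',\tau')=(R_0,\tau)$.

For $\tau'$ near $\tau$, let $R'(z,s)=R_0(z,s)-\vec R_0^{\tau'}[z]$. Then $R'$ has reward vector $0$ under $\tau'$, and $R'\to R_0$ as $\tau'\to\tau$. Since the rank is locally constant, $\ker Df(R')$ varies continuously. Thus (4) is surjective for all $\tau'$ in a neighbourhood of $\tau$.

Fix such a $\tau'$. By the constant rank theorem, there are $C^1$ coordinates $(\xi,\zeta)$ near $R'$ such that $f$ depends only on $\xi$ and the $\zeta$-directions span $\ker Df$. By the surjectivity of (4), the map
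$$(R,\Phi)\mapsto\big(\xi(R),\ \vec R^{\tau'}+\Gamma_{\tau'}\Phi\big)$$
has a surjective derivative at $(R',0)$. Its image therefore contains a product $O_1\times O_2$ of open neighbourhoods of $\xi(R')$ and $0$.

Now let $R$ be any reward in the open set $\xi^{-1}(O_1)$, and let $R_1$ be arbitrary. For small $c>0$ we have $c\vec R_1^{\tau'}\in O_2$. So there are $R_2$ and $\Phi$ with $\xi(R_2)=\xi(R)$ and $\vec R_2^{\tau'}+\Gamma_{\tau'}\Phi=c\vec R_1^{\tau'}$. Then $f(R_2)=f(R)$, and $R_2$ is $\mathrm{ORD}$-equivalent to $R_1$. Hence $f(R)$ is uninformative. ∎

**Proof of Corollary 3.2.** The fibre of an uninformative observation contains rewards with different optimal policies. By Theorem 3.1, $f$ is therefore not $\mathrm{OPT}^{\mathcal M}$-admissible for a dense open set of $\tau$. If one model is robust to misspecification with another, then both are admissible (Skalse and Abate 2023, Lemma A.2). ∎

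**Proof of Theorem 3.3.** Fix a set $K$ of $S+1$ state-action pairs. Restrict rewards to $K\times\mathcal S$, which gives a space of dimension $S(S+1)$. The restricted shaping terms $\gamma\Phi(s')-\Phi(s)$ form a subspace of dimension $S$. Indeed, if $\gamma\Phi(s')=\Phi(s)$ for one $s$ and all $s'$, then $\Phi=0$. Let $f(R)$ be the class of the restriction of $R$ modulo this subspace. Then $f$ is linear and has dimension $S^2$.

Given an environment, the $S+1$ rows of $\Gamma_\tau$ indexed by $K$ satisfy a non-trivial linear relation, with coefficients $c_z$. Let $\varphi(R)=\sum_{z\in K}c_z\vec R^\tau[z]$. This is a non-zero linear functional that is determined by $f(R)$. By (2), its sign is constant on each $\mathrm{ORD}$-class. No fibre of $f$ can meet both a class where $\varphi>0$ and a class where $\varphi<0$. ∎

**Proof of Theorem 3.4.** The Minkowski–Radon inequality says that, at the centroid of a $d$-dimensional convex body, every linear function exceeds its minimum by at least $1/(d+1)$ of its range (see Grünbaum 1963). A learner who plays the centroid of $\Omega$ therefore scores at least $1/(d+1)$ in any environment.

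For the upper bound, use the initial distribution of $\mathcal L_1$. By Lemma A.3, choose triples $(\tau_m,y_m,B_m)$ with $\tau_m$ tending to the transition function of $\mathcal L_1$. Let $K_m$ be the set of reset pairs of $\mathcal L_1$ outside $B_m$, so that $|K_m|\ge d+1-b$. For each $v\in K_m$, some reward in $f^{-1}(y_m)$ has a return under $\tau_m$ that is an increasing affine function of $\eta^\pi[v]$. If $b\le S$, then by (3) this holds for every reset pair, and we let $K_m$ contain all $d+1$ of them.

Occupancy measures are jointly continuous in $(\pi,\tau)$, which ranges over a compact set. So $\eta^\pi[v]/c_v$ under $\tau_m$ converges, uniformly in $\pi$, to the barycentric coordinate $\alpha_v(\pi)$ in $\mathcal L_1$. Since $\alpha_v$ has minimum $0$ and maximum $1$, the normalised return of the corresponding reward is $\alpha_v(\pi)+o(1)$, uniformly in $\pi$. The $\alpha_v$ sum to $1$. Hence every policy has normalised return at most $1/|K_m|+o(1)$ for some reward in $f^{-1}(y_m)$. Letting $m\to\infty$ proves both claims. ∎

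### A.3 The Construction

A *frame of size $\nu$* for an environment consists of:

1. linear functions $\ell_1,\dots,\ell_\nu$ that satisfy $\ell_z\ge0$ and $\sum_z\ell_z\le\nu$ on $\Omega$;
2. a point $\eta^c\in\Omega$ with $\ell_z(\eta^c)=1$ for all $z$;
3. a continuous map $\lambda:\mathcal R\to\mathbb R^\nu_{\ge0}$ such that, for all $R$ and $\pi$,
$$\mathcal J_R(\pi)-\min\mathcal J_R=\sum_z\lambda_z(R)\,\ell_z(\eta^\pi).$$

**Lemma A.4.** *Every environment has a frame of size $N$. Every lock has a frame of size $d+1$.*

**Proof.** All states are reachable, so the occupancy measure of the uniform policy is strictly positive. Hence $\sum_z\log\eta[z]$ attains its maximum over $\Omega$ at a strictly positive point $\eta^c$. Let $\ell_z(\eta)=\eta[z]/\eta^c[z]$. First-order optimality gives $\sum_z(\ell_z(\eta)-1)\le0$ for all $\eta\in\Omega$.

Let $V^-(s)=\min_\pi V^\pi(s)$, which is continuous in $R$, and let $u=\vec R^\tau+\Gamma_\tau V^-$. The Bellman equation for $V^-$ gives $u\ge0$, and (1) gives $\eta^\pi\cdot u=\mathcal J_R(\pi)-\min\mathcal J_R$. Take $\lambda_z=\eta^c[z]\,u[z]$.

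In a lock, take $\ell_v=(d+1)\alpha_v$, let $\eta^c$ be the barycentre, and let $\lambda_v=(\eta_v\cdot\vec R^\tau-\min\mathcal J_R)/(d+1)$. ∎

**Lemma A.5.** *Suppose each of the $k$ environments in $\mathcal E$ has a frame of size $\nu$, and $\kappa=k\nu/n\ge1$. Then some continuous $f$ of dimension $n$ has $T(f,\mathcal E)\ge(1+\sqrt\kappa)^{-2}$.*

**Proof.** Let $L=\lceil\sqrt\kappa\rceil$, and let $j$ be the largest integer with $(L+1)kj<Ln$. Then $0\le j<\nu$. By the maximality of $j$, the number $\omega=\nu/(j+1)$ is at most $\kappa(1+1/L)$. Thus
$$L+\omega\le(\sqrt\kappa+1)+(\kappa+\sqrt\kappa)=(1+\sqrt\kappa)^2.\tag{5}$$

We first define the demonstrator. In each environment, let $\theta(R)$ be the $(j+1)$-th largest entry of $\lambda(R)$, and let
$$h_z(R)=\max\{\lambda_z(R)-\theta(R),0\}.$$
The vector $h(R)$ is continuous in $R$ and has at most $j$ non-zero entries. The tuple $\mathbf h(R)$ of these $k$ vectors therefore lies in a finite union $X$ of $kj$-dimensional coordinate subspaces of $\mathbb R^{k\nu}$. Take $P$ from Lemma 2.3, and let $f(R)=P(\mathbf h(R))$.

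We next define the learner. Given $y$, it lists the at most $L$ points of $X\cap P^{-1}(y)$. Given the environment, it extracts the corresponding candidates $h^1,\dots,h^L$, repeating some if necessary. Let $\eta^l$ maximise $\sum_zh^l_z\ell_z$ over $\Omega$. The learner plays a policy $\pi$ with occupancy measure
$$\frac{\eta^1+\dots+\eta^L+\omega\,\eta^c}{L+\omega}\in\Omega.$$

Let $R$ be any reward with $f(R)=y$, and let $H=\max_\Omega\sum_zh_z(R)\ell_z$. Since $\lambda_z\le h_z+\theta$,
$$\max\mathcal J_R-\min\mathcal J_R\le H+\nu\theta.$$
The function $\sum_z\lambda_z\ell_z$ is non-negative on $\Omega$. It is at least $H$ at one of the $\eta^l$, because $h(R)$ is on the list and $\lambda\ge h$. At $\eta^c$ it equals $\sum_z\lambda_z\ge(j+1)\theta$. Therefore
$$\mathcal J_R(\pi)-\min\mathcal J_R\ge\frac{H+\omega(j+1)\theta}{L+\omega}=\frac{H+\nu\theta}{L+\omega}.$$
Hence $\bar{\mathcal J}_R(\pi)\ge1/(L+\omega)$, and (5) completes the proof. ∎

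**Proof of Theorem 4.1.** Combine Lemmas A.4 and A.5, with $\nu=N$. ∎

### A.4 Optimality of the Construction

Lemma 2.2 produces many indistinguishable rewards whose supports overlap little. This alone does not make them conflict, since one policy might collect all of them. We force a conflict by requiring that they also share an optimal value function.

**Lemma A.6.** *Let $(\nu,r)=(N,S)$ for an arbitrary environment, or $(\nu,r)=(d+1,1)$ for a lock. There are a linear map $u:\mathbb R^\nu\to\mathbb R^N$ and a continuous, positively homogeneous map $V:\mathbb R^\nu_{\ge0}\to\mathbb R^r_{\ge0}$, vanishing only at $0$, with the following property.*

*Suppose $x^1,\dots,x^p\ge0$ have the same non-zero image under $V$, and each coordinate is non-zero in at most $t<p$ of them. Then every policy has normalised return at most $t/p$ for one of the reward vectors $u(x^j)$.*

**Proof.** Write $\mathcal J_j$ for the return of $u(x^j)$. In both cases we find $W>0$ such that
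$$\mathcal J_j\ge0,\qquad\max\mathcal J_j=W,\qquad\sum_j\mathcal J_j\le tW.\tag{6}$$
Given (6), each $\pi$ has $\mathcal J_j(\pi)\le tW/p<W$ for some $j$. This $\mathcal J_j$ is not constant, and since $\min\mathcal J_j\ge0$, its normalised return at $\pi$ is at most $\mathcal J_j(\pi)/W\le t/p$.

In an arbitrary environment, let $u(x)=x$, and let $V(x)$ be the optimal value function of the reward vector $x$. This map is continuous and positively homogeneous, and $V(x)(s)\ge x[s,a]$ for $x\ge0$. Let $V^\star$ be the common value of the $V(x^j)$, and let $W=\mu_0\cdot V^\star=\max\mathcal J_j$. Then $W>0$, because $x^j\neq0$ and the uniform policy visits every pair.

The Bellman equation gives $0\le x^j\le-\Gamma_\tau V^\star$ for each $j$. By the condition on supports, $\sum_jx^j\le-t\,\Gamma_\tau V^\star$. Taking the inner product with $\eta^\pi$ and using (1) gives (6).

In a lock, let $u(x)[v]=x_v/c_v$ on reset pairs, let $u(x)$ vanish elsewhere, and let $V(x)=\max_vx_v$. By Lemma 2.4, $\mathcal J_j=\sum_v\alpha_vx^j_v$, where $\alpha$ ranges over all probability vectors. So (6) holds with $W$ equal to the common maximum. ∎

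**Lemma A.7.** *Suppose $\mathcal E$ consists of $k$ independent environments, each satisfying Lemma A.6 with the same $(\nu,r)$. Then $T_n(\mathcal E)\le\rho$, where $\rho=(n+kr)/(k\nu)$.*

**Proof.** We may assume $\rho<1$. Let $f$ be continuous of dimension $n$, and let $u_i,V_i$ be the maps for the $i$-th environment. By independence, the linear map $R\mapsto(\vec R^{\tau_1},\dots,\vec R^{\tau_k})$ is onto $\mathbb R^{kN}$. There is thus a linear map $x\mapsto R_x$, defined for $x=(x_1,\dots,x_k)\in\mathbb R^{k\nu}$, such that $\vec R_x^{\tau_i}=u_i(x_i)$ for all $i$.

For $x$ in the probability simplex of $\mathbb R^{k\nu}$, let $\sigma(x)>0$ be the sum of all entries of $V_1(x_1),\dots,V_k(x_k)$. Let $\tilde x=x/\sigma(x)$, and define
$$F(x)=\big(f(R_{\tilde x}),\ V_1(\tilde x_1),\dots,V_k(\tilde x_k)\big).$$
This map is continuous. Its last $kr$ entries sum to $1$, so it takes values in an affine space of dimension $q=n+kr-1$.

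Let $p$ be a large prime, and let $t=\lfloor(p-1)\rho\rfloor+1$. Then $t<p$ and $k\nu t>(p-1)(q+1)$. Lemma 2.2 gives $x^1,\dots,x^p$ with the same image under $F$, such that each coordinate is non-zero in at most $t$ of them. Rescaling to $\tilde x^j$ preserves supports.

The rewards $R_{\tilde x^j}$ all give the same observation. Moreover, for some $i$, the common value of the $V_i(\tilde x^j_i)$ is non-zero. Applying Lemma A.6 in the $i$-th environment gives $T(f,\mathcal E)\le t/p$. Finally, $t/p\to\rho$ as $p\to\infty$. ∎

**Proof of Theorem 4.2.** Apply Lemma A.7 with $(\nu,r)=(N,S)$. ∎

**Proof of Theorem 4.3.** At every state-action pair, the locks $\mathcal L_1,\dots,\mathcal L_k$ move deterministically to $k$ distinct states, so they are independent. The bounds on $T_n$ follow from Lemmas A.4, A.5, and A.7, with $\nu=d+1$ and $r=1$.

If $f$ is invariant to $S'$-redistribution in $\mathcal L_1$, then it depends only on $\vec R^{\tau_1}$. By independence, each of its fibres realises every reward vector in $\mathcal L_2$. In particular, it contains a reward with return $\alpha_v$ for each of the $d+1$ reset pairs of $\mathcal L_2$. These returns are already normalised and sum to $1$, so $T(f,\mathcal E)\le1/(d+1)$. Playing the barycentre in each lock attains this bound. ∎
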